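\documentclass[a4paper,11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ared}{\operatorname{ared}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{A Short Global Convergence Proof for a Regularized Proximal
Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small\noindent
Kanzow and Lechner proved global convergence of a regularized proximal
quasi-Newton method for minimizing the sum of a continuously differentiable
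function and a convex function. We give a short proof of their result for the
unchanged algorithm. It rests on one inequality, obtained by comparing the
computed step with a damped proximal gradient step. The proof (a) needs no
optimality conditions for the subproblems, no comparison of proximity
operators in different metrics and no directional derivatives, (b) has no
case distinctions, and (c) allows the convex function to be extended-valued.
It also shows that all accumulation points are stationary without uniform
continuity of the gradient.
\end{abstract}

{\small\noindent\textbf{\textit{AMS Subject Classifications---}}
49M15, 65K05, 90C26, 90C30, 90C53}

\section{Introduction}

Our subject is the composite problem
\begin{equation}\label{eq:problem}
   \min_x\ \psi(x):=f(x)+\varphi(x)
\end{equation}
with a continuously differentiable function $f:\R^n\to\R$ and a proper, lower
semicontinuous, convex function $\varphi:\R^n\to\R\cup\{+\infty\}$. For
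real-valued $\varphi$, Kanzow and Lechner \cite{KL} proposed a method which
replaces $f$ by a quadratic model with Hessian $B_k+\mu_kI$. The matrix $B_k$
typically comes from a quasi-Newton update, and the parameter $\mu_k>0$ is
raised whenever a step is rejected.

Their main convergence result \cite[Theorems 4.5 and 4.6]{KL} concerns the
proximal gradient residual $r(x^k)$ of the iterates. If $\{B_k\}$ is bounded
and $\psi$ is bounded from below, then $\liminf_{k\to\infty}\|r(x^k)\|=0$. If
$\nabla f$ is also uniformly continuous on a set containing the iterates, then
$r(x^k)\to0$. The gradient need not be Lipschitz continuous, even locally, the
iterates may be unbounded, and the matrices $B_k$ may be indefinite.

For smooth problems, this way of controlling $\mu_k$ was studied by Ueda and
Yamashita \cite{UY} and by Kanzow and Steck \cite{KS}, whose proofs are the
model for those in \cite{KL}. Related methods for composite problems were
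later analyzed by vom Dahl and Kanzow \cite{DK}, by Diouane, Habiboullah and
Orban \cite{DHO}, and by vom Dahl, De Marchi and Kanzow \cite{DDK}. All three
papers admit extended-valued $\varphi$, and the last two admit nonconvex
$\varphi$.

The purpose of this paper is a simpler proof of the result of Kanzow and
Lechner. The analyses in \cite{KL,DK,DDK} use the bound
$\pred_k\geq\frac{\mu_k}{2}\|d^k\|^2$ for the reduction predicted by the model
at the step $d^k$. This bound does not involve the residual, so further work
is needed to get from steps to stationarity. By comparing $d^k$ with a
multiple of $r(x^k)$, we obtain
\[
   \pred_k\geq\frac{\mu_k}{2}\|d^k\|^2+\frac{\|r(x^k)\|^2}{2(\mu_k+M)},
   \qquad M:=1+\sup_k\|B_k\|.
\]
Suppose that the residual stays away from zero. For large $\mu_k$, the
geometric mean of the two terms is large enough to force acceptance of the
step, so $\{\mu_k\}$ is bounded. The second term then gives a fixed decrease
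of $\psi$ infinitely often, which is impossible.

The second term is the Cauchy decrease of trust-region theory, and the outline
just given is the classical one from that theory; see
\cite[Sections 6.3 and 6.4]{CGT}, and \cite{ABO,BK,DHO} for Cauchy steps in
composite optimization. Our contribution is the observation that keeping both
terms lets this outline prove the theorems of \cite{KL} directly, without the
chain of auxiliary results used there. A comparison with the earlier proofs
follows the statement of the algorithm.

Section~\ref{sec:prelims} recalls two textbook properties of the proximity
operator, and Section~\ref{sec:method} states the method.
Section~\ref{sec:global} contains the whole proof of the main result. As a
supplement, Section~\ref{sec:eb} uses the same inequality to prove the
convergence theorem under an error bound, for which \cite{KL} refers to an
argument in \cite{TY}. Section~\ref{sec:final} comments on the scope of the
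proof.

Notation: $\|\cdot\|$ stands for the Euclidean norm and the induced matrix
norm, $\dist$ for the Euclidean distance, and
$\dom\varphi:=\{x\mid\varphi(x)<\infty\}$. For symmetric matrices,
$A\succeq B$ means that $A-B$ is positive semidefinite.

\section{Preliminaries}\label{sec:prelims}

Let $\partial\varphi$ denote the convex subdifferential of $\varphi$. The
\emph{proximity operator} and the \emph{residual} are
\[
   \prox_\varphi(z):=\underset{y}{\arg\min}
   \big\{\varphi(y)+\tfrac12\|y-z\|^2\big\},
   \qquad
   r(x):=\prox_\varphi\big(x-\nabla f(x)\big)-x.
\]
The following facts can be found in
\cite[Propositions 16.44 and 12.28]{BC}.

\begin{prop}\label{prop:prox}
For all $p,z,z'\in\R^n$:
\begin{enumerate}[label=(\alph*)]
\item $p=\prox_\varphi(z)$ is equivalent to $z-p\in\partial\varphi(p)$;
\item $\|\prox_\varphi(z)-\prox_\varphi(z')\|\leq\|z-z'\|$.
\end{enumerate}
\end{prop}

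\noindent
By (a), $\varphi$ has a subgradient at some point, and hence an affine
minorant. Also by (a), $r(x)=0$ holds exactly if $x$ is \emph{stationary},
that is, if $-\nabla f(x)\in\partial\varphi(x)$. For general $x$, part (a)
gives $-\nabla f(x)-r(x)\in\partial\varphi(x+r(x))$. Evaluated at
$x\in\dom\varphi$, the corresponding subgradient inequality reads
\begin{equation}\label{eq:rdescent}
   \nabla f(x)^Tr(x)+\varphi\big(x+r(x)\big)-\varphi(x)\leq-\|r(x)\|^2.
\end{equation}
Finally, (b) implies
\begin{equation}\label{eq:rcont}
   \|r(x)-r(y)\|\leq2\|x-y\|+\|\nabla f(x)-\nabla f(y)\|
   \qquad\text{for all }x,y\in\R^n.
\end{equation}

\section{The Regularized Proximal Quasi-Newton Method}\label{sec:method}

At an iterate $x^k$, the model of $\psi$ and its regularization are
\[
   q_k(d):=f(x^k)+\nabla f(x^k)^Td+\tfrac12d^TB_kd+\varphi(x^k+d),
   \qquad
   \hat q_k(d):=q_k(d)+\tfrac{\mu_k}{2}\|d\|^2.
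\]
A step $d^k$ has the \emph{predicted} and \emph{actual reductions}
\[
   \pred_k:=\psi(x^k)-q_k(d^k),\qquad
   \ared_k:=\psi(x^k)-\psi(x^k+d^k).
\]
The following is \cite[Algorithm 3.1]{KL}, with its two acceptance tests
written side by side. Our term ``successful'' includes the iterations called
``highly successful'' there.

\begin{alg}[Regularized Proximal Quasi-Newton Method]\label{alg:rpqn}
\leavevmode
\begin{enumerate}[label=(S.\arabic*),start=0,leftmargin=3.2em]
\item Fix $x^0\in\dom\varphi$, $\mu_0>0$, $p_{\min},c_1\in(0,\frac12)$,
   $c_2\in(c_1,1)$ and $0<\sigma_1<1<\sigma_2$. Put $k:=0$.
\item Stop if a termination test is met.
\item Select a symmetric matrix $B_k$ and compute a minimizer $d^k$ of
   $\hat q_k$, if there is one. The iteration is \emph{successful} if $d^k$
   exists and
   \begin{equation}\label{eq:tests}
      \pred_k>p_{\min}\|d^k\|\,\|r(x^k)\|
      \qquad\text{and}\qquad
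      \ared_k>c_1\pred_k.
   \end{equation}
\item In a successful iteration, put $x^{k+1}:=x^k+d^k$, with
   $\mu_{k+1}:=\sigma_1\mu_k$ if $\ared_k>c_2\pred_k$ and $\mu_{k+1}:=\mu_k$
   if not. In any other iteration, put $x^{k+1}:=x^k$ and
   $\mu_{k+1}:=\sigma_2\mu_k$.
\item Increase $k$ by one and return to (S.1).
\end{enumerate}
\end{alg}

\noindent
Since $\hat q_k(d^k)\leq\hat q_k(0)=\psi(x^k)$, all iterates and trial points
lie in $\dom\varphi$. Every iteration satisfies
\begin{equation}\label{eq:descent}
   c_1p_{\min}\|r(x^k)\|\,\|x^{k+1}-x^k\|\leq\psi(x^k)-\psi(x^{k+1}).
\end{equation}
This follows from \eqref{eq:tests} if the iteration is successful, and both
sides vanish otherwise. In particular, $\{\psi(x^k)\}$ is nonincreasing.
\bigskip

\noindent
Before turning to the proof, we describe how it relates to the closest earlier
ones. None of their results will be used.

Kanzow and Lechner reach their first theorem through six auxiliary statements
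\cite[Lemmas 2.3, 3.2, 4.1, 4.3, 4.4 and Proposition 4.2]{KL}. These draw on a
comparison of residuals in different metrics from \cite{TY}, a descent
estimate from \cite{LSS}, the local boundedness and closedness of
$\partial\varphi$, and the continuity of directional derivatives in the
direction. Acceptance for large $\mu_k$ is proved twice, first for an
eventually constant sequence and then for a convergent one. We prove it once
and need none of these tools. We keep their summation of \eqref{eq:descent} up
to the first index with a small residual, a device from trust-region theory,
and their use of coercivity to show that large parameters give short steps.

Vom Dahl and Kanzow \cite{DK} assume that $f$ is twice continuously
differentiable and update $\mu_k$ differently. They relate $\|r(x^k)\|$ to
$\|d^k\|$ through the monotonicity of $\partial\varphi$ \cite[Lemma 8]{DK}.
No relation between these two norms is needed below.

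Vom Dahl, De Marchi and Kanzow \cite{DDK}, who follow the proof structure of
\cite{DHO}, omit the first test in \eqref{eq:tests} and reset $\mu_k$ to a
fixed compact subinterval of $(0,\infty)$ after each successful iteration. For
that method they prove $\liminf\mu_k\|d^k\|=0$ from six lemmas and a
distinction of three cases \cite[Theorem 3.10]{DDK}. Stationarity of
accumulation points is obtained for locally Lipschitz continuous $\nabla f$.
Our estimates \eqref{eq:coercive} and \eqref{eq:taylor} below have
counterparts in the proofs of their Lemmas 3.6 and 3.8.

\section{Global Convergence Theory}\label{sec:global}

From now on, $\{x^k\}$ is an infinite sequence generated by
Algorithm~\ref{alg:rpqn}. When $\{B_k\}$ is bounded, we write
$M:=1+\sup_k\|B_k\|$. We begin with the inequality announced in the
introduction.

\begin{lem}\label{lem:pred}
Let $\{B_k\}$ be bounded. Whenever $d^k$ exists,
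\begin{equation}\label{eq:pred}
   \pred_k\geq\frac{\mu_k}{2}\|d^k\|^2+\frac{\|r(x^k)\|^2}{2(\mu_k+M)}.
\end{equation}
If, in addition, $\mu_k\geq M$ and $r(x^k)\neq0$, then
\begin{equation}\label{eq:product}
   \pred_k>\tfrac12\|d^k\|\,\|r(x^k)\|.
\end{equation}
\end{lem}

\begin{proof}
Put $r:=r(x^k)$ and $t:=1/(\mu_k+M)\in(0,1)$. The minimality of $d^k$, the
convexity of $\varphi$ and \eqref{eq:rdescent} give
\begin{align*}
   \hat q_k(d^k)\leq\hat q_k(tr)
   &\leq\psi(x^k)+t\big(\nabla f(x^k)^Tr+\varphi(x^k+r)-\varphi(x^k)\big)
     +\tfrac{t^2}{2}(\mu_k+M)\|r\|^2\\
   &\leq\psi(x^k)-\tfrac t2\|r\|^2.
\end{align*}
This is \eqref{eq:pred}, because
$\pred_k=\psi(x^k)-\hat q_k(d^k)+\frac{\mu_k}{2}\|d^k\|^2$. Estimate
\eqref{eq:product} follows from
$\frac12\|d^k\|\,\|r\|\leq\frac{\mu_k}{2}\|d^k\|^2+\frac{1}{8\mu_k}\|r\|^2$
and $8\mu_k>2(\mu_k+M)$.
\end{proof}

\noindent
Next we show that every iterate is followed by an almost stationary one at a
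controlled distance. The form of this statement is borrowed from Ekeland's
variational principle \cite{Ek}, which is not used in the proof.

\begin{prop}\label{prop:near}
Let $\{B_k\}$ be bounded, let $\psi$ be bounded from below, and put
$\psi_*:=\lim_{k\to\infty}\psi(x^k)$. For every index $j$ and every
$\varepsilon>0$, there is an index $\ell\geq j$ with
\begin{equation}\label{eq:near}
   \|r(x^\ell)\|<\varepsilon
   \qquad\text{and}\qquad
   \|x^\ell-x^j\|\leq\frac{\psi(x^j)-\psi_*}{c_1p_{\min}\varepsilon}.
\end{equation}
\end{prop}

\begin{proof}
Summing \eqref{eq:descent} shows that the distance bound in \eqref{eq:near}
holds whenever $\|r(x^k)\|\geq\varepsilon$ for $j\leq k<\ell$. We can
therefore take the first index $\ell\geq j$ with $\|r(x^\ell)\|<\varepsilon$,
provided that there is one.

Suppose that there is none. Then the distance bound holds for all
$\ell\geq j$, so $\{x^k\}$ is bounded. Consequently, there are constants
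$C,\delta>0$ such that, for all $k$,
\begin{align}
   \hat q_k(d)&\geq\tfrac12(\mu_k-M)\|d\|^2-C
      &&\text{for all }d\in\R^n,\label{eq:coercive}\\
   \psi(x^k+d)&\leq q_k(d)+\tfrac{\varepsilon}{4}\|d\|
      &&\text{for }\|d\|\leq\delta.\label{eq:taylor}
\end{align}
To get \eqref{eq:coercive}, replace $\varphi$ by an affine minorant
$y\mapsto a^Ty+b$ and use $v^Td\geq-\frac12\|v\|^2-\frac12\|d\|^2$ with
$v=\nabla f(x^k)+a$. To get \eqref{eq:taylor}, note that
\[
   f(x^k+d)-f(x^k)-\nabla f(x^k)^Td-\tfrac12d^TB_kd
   \leq\big(\|\nabla f(\xi)-\nabla f(x^k)\|+\tfrac M2\|d\|\big)\|d\|
\]
for some $\xi$ between $x^k$ and $x^k+d$, and that $\nabla f$ is uniformly
continuous on bounded sets.

Now let $k\geq j$ and $\mu_k>\bar\mu:=M+2(|\psi(x^0)|+C)/\delta^2$. By
\eqref{eq:coercive}, the lower semicontinuous function $\hat q_k$ is coercive,
so $d^k$ exists. Since $\hat q_k(d^k)\leq\psi(x^k)\leq\psi(x^0)$, the same
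estimate gives $\|d^k\|\leq\delta$. Inequality \eqref{eq:product} applies, and
together with \eqref{eq:taylor} it yields
\[
   \pred_k-\ared_k=\psi(x^k+d^k)-q_k(d^k)
   \leq\tfrac14\|d^k\|\,\|r(x^k)\|<\tfrac12\pred_k.
\]
As $p_{\min},c_1<\frac12$, both tests in \eqref{eq:tests} are passed, and
$\mu_{k+1}\leq\mu_k$.

It follows that $\mu_k\leq\hat\mu:=\max\{\mu_j,\sigma_2\bar\mu\}$ for all
$k\geq j$. Hence infinitely many iterations $k\geq j$ are successful, since
otherwise $\mu_k\to\infty$. By \eqref{eq:pred}, each of them lowers $\psi$ by
at least $c_1\varepsilon^2/(2(\hat\mu+M))$. This is impossible because $\psi$
is bounded from below.
\end{proof}

\noindent
Both convergence theorems can be read off from this proposition. The first
contains \cite[Theorem 4.5]{KL}, together with the statement on accumulation
points which \cite[Theorem 4.6]{KL} makes under uniform continuity. For smooth
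problems, a related deduction of stationarity from a descent inequality
appears in \cite{KMT}.

\begin{thm}\label{thm:global1}
If $\{B_k\}$ is bounded and $\psi$ is bounded from below, then
$\liminf_{k\to\infty}\|r(x^k)\|=0$, and all accumulation points of $\{x^k\}$
are stationary.
\end{thm}

\begin{proof}
The first claim is immediate from Proposition~\ref{prop:near}. For the second,
fix $\varepsilon>0$ and write $\ell(j)$ for the index in \eqref{eq:near}.
Since $\psi(x^j)\to\psi_*$, we have
\begin{equation}\label{eq:shadow}
   \|r(x^{\ell(j)})\|<\varepsilon\ \text{ for all }j
   \qquad\text{and}\qquad
   \|x^{\ell(j)}-x^j\|\to0.
\end{equation}
An accumulation point $\bar x$ of $\{x^j\}$ is thus also one of
$\{x^{\ell(j)}\}$, and the continuity of $r$ gives
$\|r(\bar x)\|\leq\varepsilon$. As $\varepsilon$ was arbitrary,
$r(\bar x)=0$.
\end{proof}

\noindent
The second theorem is the remaining assertion of \cite[Theorem 4.6]{KL}.

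\begin{thm}\label{thm:global2}
If $\{B_k\}$ is bounded, $\psi$ is bounded from below, and $\nabla f$ is
uniformly continuous on a set $X$ containing all iterates, then
$\lim_{k\to\infty}\|r(x^k)\|=0$.
\end{thm}

\begin{proof}
By \eqref{eq:rcont}, $r$ is uniformly continuous on $X$. Hence
\eqref{eq:shadow} gives $\limsup_{j\to\infty}\|r(x^j)\|\leq\varepsilon$ for
every $\varepsilon>0$.
\end{proof}

\section{Convergence under an Error Bound Condition}\label{sec:eb}

The proof of the main result is complete. In this section we show that
Lemma~\ref{lem:pred} also gives a direct proof of \cite[Theorem 5.5]{KL}. The
argument follows the error bound technique of Luo and Tseng \cite{LT} and
Tseng and Yun \cite{TY}. The hypothesis is \cite[Assumption 5.4]{KL}, which
comes from \cite{TY}.

\begin{ass}\label{ass:eb}
The function $\psi$ is bounded from below, its set $\mathcal X^*$ of
stationary points is nonempty, and the following hold.
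\begin{enumerate}[label=(\alph*)]
\item For each $\zeta\geq\inf\psi$, there are $\tau,\eta>0$ such that
   $\psi(x)\leq\zeta$ and $\|r(x)\|\leq\eta$ imply
   $\dist(x,\mathcal X^*)\leq\tau\|r(x)\|$.
\item There is $\omega>0$ such that any two stationary points with different
   values of $\psi$ have distance at least $\omega$.
\end{enumerate}
\end{ass}

\noindent
The matrices $B_k$ in the next statement are denoted by $H_k$ in
\cite[Section 5]{KL}.

\begin{thm}\label{thm:eb}
Let Assumption~\ref{ass:eb} hold, let $\nabla f$ be Lipschitz continuous, and
let $\{B_k\}$ be bounded with $B_k\succeq mI$ for some $m>0$ and all $k$. Then
$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a
stationary point.
\end{thm}

\begin{proof}
Each $\hat q_k$ is strongly convex with modulus $m$. Thus $d^k$ exists, and
$\pred_k\geq\hat q_k(0)-\hat q_k(d^k)\geq\frac m2\|d^k\|^2$. With
$\Delta_k:=\psi(x^k)-\psi_*$, this gives
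\begin{equation}\label{eq:steps}
   \tfrac{c_1m}{2}\|x^{k+1}-x^k\|^2\leq\Delta_k-\Delta_{k+1}\leq\Delta_k
   \qquad\text{for all }k.
\end{equation}
At a stationary iterate we have $d^k=0$, and the sequence is constant from
then on. We may therefore assume that $r(x^k)\neq0$ for all $k$.

Let $L$ be a Lipschitz constant of $\nabla f$ and $\kappa:=(L+M)/2$. Then
\begin{equation}\label{eq:modelerror}
   |\psi(x^k+d)-q_k(d)|\leq\kappa\|d\|^2
   \qquad\text{if }x^k+d\in\dom\varphi.
\end{equation}
For $\mu_k\geq4\kappa$, Lemma~\ref{lem:pred} yields \eqref{eq:product} and
$\pred_k-\ared_k\leq\kappa\|d^k\|^2\leq\frac12\pred_k$, so the iteration is
successful. Hence $\mu_k\leq\hat\mu:=\max\{\mu_0,4\sigma_2\kappa\}$ for all
$k$.

Let $z^k$ be a point of the closed set $\mathcal X^*=r^{-1}(0)$ nearest to
$x^k$. Theorem~\ref{thm:global2} and Assumption~\ref{ass:eb}(a) with
$\zeta=\psi(x^0)$ give $\|z^k-x^k\|\leq\tau\|r(x^k)\|$ for large $k$, and this
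bound tends to zero. With \eqref{eq:steps} we obtain $z^{k+1}-z^k\to0$. By
Assumption~\ref{ass:eb}(b), $\psi(z^k)$ is then eventually equal to a constant
$\bar\psi$. From $-\nabla f(z^k)\in\partial\varphi(z^k)$ we get
$\psi(x^k)\geq\psi(z^k)-\frac L2\|x^k-z^k\|^2$, and therefore
$\bar\psi\leq\psi_*$.

For large $k$, the minimality of $d^k$, \eqref{eq:modelerror} and
\eqref{eq:pred} now show that
\[
   \psi(x^k)-\pred_k\leq\hat q_k(z^k-x^k)
   \leq\psi_*+\big(\kappa+\tfrac{\hat\mu}{2}\big)\tau^2\|r(x^k)\|^2
   \leq\psi_*+\gamma\pred_k,
\]
where $\gamma:=(2\kappa+\hat\mu)(\hat\mu+M)\tau^2$. Thus
$\Delta_k\leq(1+\gamma)\pred_k$, and every sufficiently late successful
iteration satisfies
\[
   \Delta_{k+1}\leq\Delta_k-c_1\pred_k
   \leq\Big(1-\frac{c_1}{1+\gamma}\Big)\Delta_k.
\]
The other iterations change neither $x^k$ nor $\Delta_k$. By \eqref{eq:steps},
the lengths of the nonzero steps are bounded by a geometrically decreasing
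sequence, so they are summable. The limit of $\{x^k\}$ is stationary by
Theorem~\ref{thm:global1}.
\end{proof}

\section{Final Remarks}\label{sec:final}

We have derived the convergence theorems of \cite{KL} from the lower bound
\eqref{eq:pred} on the predicted reduction. The proof also covers two
extensions suggested at the end of that paper. Extended-valued $\varphi$ was
allowed throughout. As for inexact subproblem solutions,
Section~\ref{sec:global} uses the minimality of $d^k$ only through
\[
   \hat q_k(d^k)\leq\psi(x^k)-\frac{\|r(x^k)\|^2}{2(\mu_k+M)}.
\]
By the computation in Lemma~\ref{lem:pred}, this holds for every $d^k$ with
$\hat q_k(d^k)\leq\hat q_k(t_kr(x^k))$, where $t_k:=1/(1+\mu_k+\|B_k\|)$.
Theorems~\ref{thm:global1} and~\ref{thm:global2} therefore remain true if
(S.2) returns any such vector in each iteration.

The convexity of $\varphi$ is essential to our argument, both in
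Section~\ref{sec:prelims} and in Lemma~\ref{lem:pred}. The results of
\cite{DHO,DDK} for nonconvex $\varphi$ are not covered.

\end{document}
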